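# A Nearly Linear Time (2+ε)-Approximation for Prize-Collecting Steiner Forest

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic $(2+\varepsilon)$-approximation algorithm for the Prize-Collecting Steiner Forest problem in undirected graphs. It runs in $O(\varepsilon^{-4}s\log^2(s/\varepsilon))$ time, where $s$ is the total number of vertices, edges and terminal pairs. The best published factor is 2, obtained by a recursive algorithm that solves maximum flow problems in every round of Goemans-Williamson clustering. For fixed $\varepsilon$, a parallel variant of our algorithm has nearly linear work and polylogarithmic depth. Both results extend to penalties on arbitrary proper requirements, provided each requirement can be tested in linear time or, for the parallel result, in nearly linear work and polylogarithmic depth.

## 1 Introduction

In the Prize-Collecting Steiner Forest problem, we are given a graph with edge lengths and a list of vertex pairs with penalties. We choose a forest and pay its length plus the penalties of the pairs it leaves unconnected. This contains both the Generalized Steiner Tree problem and the rooted Prize-Collecting Steiner Tree problem.

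Each of these two special cases has a factor 2 approximation by the clustering technique of Agrawal, Klein and Ravi [1] and Goemans and Williamson [10]. Smaller factors are now known for both by other methods [5, 6]. The technique keeps a partition of the vertices into clusters, some of which are *active*. Active clusters grow at a common rate, clusters that touch are joined by an edge, and the resulting forest is pruned. Cole, Hariharan, Lewenstein and Porat [8] distinguish three tasks in implementing it.

1. Decide which clusters are active.
2. Prune the forest.
3. Find the clusters that touch next.

They solve the third task by dynamic edge splitting, and obtain $O((n+m)\log^2 n)$ time algorithms whenever the first two are easy. Hegde, Indyk and Schmidt [13] later refined their method for Prize-Collecting Steiner Trees.

With penalties on pairs, the first task is the obstacle. The growth of a cluster must be paid for by the pairs it separates, and a pair may be separated by many clusters. Whether one cluster can continue therefore depends on a flow problem involving all the clusters, past and present.

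Hajiaghayi and Jain [12] obtained a factor of 3 along these lines, and a factor of 2.54 by rounding a linear program. That program has integrality gap at least $9/4$ [15]. Ahmadi, Gholami, Hajiaghayi, Jabbarzade and Mahdavi [3] nevertheless reached the factor 2, and extended it to forest problems with submodular penalties [4]. Their algorithm computes maximum flows in every round of the clustering, and it may repeat the whole clustering once per pair. We know of no earlier nearly linear time algorithm with a constant factor.

**Our Contribution.** We allow each penalty to be attached to an arbitrary *proper requirement*, such as a pair, a colour class, or a set of sources to be balanced against a set of destinations. Under the testing assumption of Section 2, we obtain the following for instances of size $s$.

1. A deterministic $2+\varepsilon$ approximation in $O(\varepsilon^{-4}s\log^2(s/\varepsilon))$ time (Theorem 8).
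2. A deterministic $2+\varepsilon$ approximation with $s\cdot\mathrm{poly}(\varepsilon^{-1}\log s)$ work and $\mathrm{poly}(\varepsilon^{-1}\log s)$ depth, if the requirements can also be tested in parallel (Theorem 10).
3. A $2+\varepsilon$ approximation for monotone submodular penalties, using $O(\varepsilon^{-2}\log(s/\varepsilon))$ submodular minimizations (Theorem 11).

For fixed $\varepsilon$, the first bound is the one that [8] obtains for the special cases. Our dependence on $1/\varepsilon$ is polynomial, however, whereas theirs is logarithmic.

**Settling the Accounts Late.** We let clusters grow unchecked during each of $O(\varepsilon^{-1}\log(s/\varepsilon))$ phases, and ask who pays only when a phase ends. A single data structure, the *ledger*, answers this question throughout a run. It finds a whole set of requirements whose penalties are nearly used up and abandons them together. The resulting errors are charged to the abandoned penalties and to clusters that merge or stop, so they do not build up over the phases. We then show that $1/\varepsilon$ runs can replace the recursion of [3].

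Several ingredients come from earlier work. The comparison with the optimum in Lemma 7 is an approximate form of the argument of [3]. Phases of geometrically increasing length were used for problems without penalties by Lenzen and Patt-Shamir [16] and by Coupette, Montaseri and Lenzen [9]. The ledger is an auction, or push-relabel, procedure [7, 11] with few levels and cuts between levels, as in [14]. Its parallel replacement uses proportional allocation [2].

**Roadmap.** Section 2 defines the problem. Section 3 reviews clustering with penalties and reduces our task to one inequality. Section 4 gives the algorithm and proves that inequality. The Appendix treats the parallel algorithm (Section 5) and submodular penalties (Section 6).

## 2 Preliminaries

Let $G=(V,E)$ be an undirected graph with $n$ vertices, $m$ edges and lengths $c_e\ge0$. An edge *crosses* a vertex set if exactly one of its ends lies in the set.

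**Requirements.** A *proper requirement* $j$ has a nonempty terminal set $T_j\subseteq V$ and a family of *balanced* vertex sets, subject to three conditions.

- Whether $S$ is balanced depends only on $S\cap T_j$.
- $V$ is balanced.
- Complements and disjoint unions of balanced sets are balanced.

These are the proper functions of [10]. It follows that if $S'\subseteq S$ are both balanced, then so is $S\setminus S'$. A set that is not balanced for $j$ *separates* $j$. An edge set $F$ *satisfies* $j$ if every component of $(V,F)$ is balanced for $j$. Adding edges preserves satisfaction.

**The Testing Assumption.** Each requirement has a size $N_j\ge|T_j|$. Given a partition of $T_j$, we can list its unbalanced parts in $O(N_j)$ time. We write $N=\sum_jN_j$ and $s=n+m+N$.

For a pair or a colour class, a set is balanced if it contains all or none of $T_j$. For non-fixed point-to-point connection, a set is balanced if it contains equally many sources and destinations. In these cases $N_j=|T_j|$. Different terminal sets may overlap.

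**The Problem.** Each requirement has a penalty $\pi_j\in[0,\infty]$. The *cost* of a forest is its length plus the penalties of the requirements it does not satisfy. Let $\mathrm{OPT}$ be the least cost, which we assume is finite. For a set $J$ of requirements, let $\pi(J)=\sum_{j\in J}\pi_j$, and let $\mathrm{OPT}(J)\le\mathrm{OPT}$ be the least cost when only the requirements in $J$ are present.

**Normalization.** We take $1/\varepsilon$ to be an integer of at least 100 and put $\lambda=\log(s/\varepsilon)$. Arithmetic on input numbers, including rounding, has unit cost.

Among zero, the lengths and the finite penalties, let $\Delta$ be the least number such that the edges of length at most $\Delta$ satisfy every requirement with penalty above $\Delta$. Binary search finds $\Delta$ in $O(s\log s)$ time. The largest length or penalty paid by an optimum has this property, so $\Delta\le\mathrm{OPT}$. A spanning forest of the edges of length at most $\Delta$ costs at most $s\Delta$. In particular, we are done if $\Delta=0$.

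Otherwise, scale so that $\Delta=s/\varepsilon$ and let $U=4s^2/\varepsilon$. Replace each length or penalty $x$ by $\min(\lfloor x\rfloor+1,U)$, and connect the components of $G$ by new edges of length $U$. The optimum rises by at most $s$, hence by a factor of at most $1+\varepsilon$. A solution within a factor 3 of the new optimum costs less than $U$. It therefore pays no item of value $U$, and its cost before rounding is no larger than its cost after.

From now on, $G$ is connected, lengths and penalties are integers in $[1,U]$, and $n\le\varepsilon\,\mathrm{OPT}$.

## 3 Clustering with Penalties

A *run* takes a set $J$ of requirements. It returns a set $Q\subseteq J$ of *abandoned* requirements and a forest $F$ satisfying $J\setminus Q$. During the run, the members of $J$ not yet abandoned are called *live*.

The exact method of [12, 3] can be viewed as follows. A cluster grows while it separates a live requirement. All growth must be fractionally assignable to the requirements it separates, with $j$ receiving at most $\pi_j$. A set of requirements is abandoned when the growth that only they can pay for equals their total penalty. The analysis of [3] amounts to the inequality
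$$c(F)+2\pi(Q)\le 2\,\mathrm{OPT}(J)+2\bigl(\mathrm{OPT}(J)-\mathrm{OPT}(J\setminus Q)\bigr)+\alpha \tag{1}$$
with $\alpha=0$. Thus either the run is good, or dropping $Q$ makes the instance much cheaper. Their algorithm recurses on $J\setminus Q$ and keeps the better answer.

We will prove (1) from scratch for a faster kind of run, with $\alpha=66\varepsilon\,\mathrm{OPT}$.

### 3.1 Analysis

Two lemmas are independent of how a run is carried out.

**Lemma 1** *Let the forest $F$ satisfy $j$, and let $E'\subseteq F$. Suppose that each edge of $E'$ is the only edge of $F$ crossing some set balanced for $j$. Then $F\setminus E'$ satisfies $j$.*

**Proof.** Removing $e\in E'$ splits its tree into two sides. The balanced set crossed only by $e$ is the disjoint union of one side and some whole trees of $F$. So this side is balanced, and hence so is the other.

Root every tree of $F$. A component of $F\setminus E'$ is obtained from a whole tree, or from the lower side of an edge of $E'$, by removing disjoint lower sides of edges of $E'$. It is therefore balanced. $\square$

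Now let $J_0$ be the set of all requirements. For $r=0,\dots,1/\varepsilon-1$, let $(F_r,Q_r)$ be the result of a run on $J_r$, and set $J_{r+1}=J_r\setminus Q_r$.

**Lemma 2** *If every run obeys (1), then some $F_r$ has cost at most $(2+2\varepsilon)\mathrm{OPT}+\alpha$.*

**Proof.** Put $\Phi_r=2\,\mathrm{OPT}(J_r)+\pi(J_0\setminus J_r)$. Then $\Phi_0=2\,\mathrm{OPT}$ and
$$\Phi_r-\Phi_{r+1}=2\bigl(\mathrm{OPT}(J_r)-\mathrm{OPT}(J_{r+1})\bigr)-\pi(Q_r).$$
By (1), the cost of $F_r$ is at most
$$c(F_r)+\pi(Q_r)+\pi(J_0\setminus J_r)\le\Phi_r+(\Phi_r-\Phi_{r+1})+\alpha .$$
Since $\Phi$ is nonnegative, one of the $1/\varepsilon$ differences $\Phi_r-\Phi_{r+1}$ is at most $2\varepsilon\,\mathrm{OPT}$. At the first such $r$, all earlier differences are positive, so $\Phi_r\le\Phi_0$. $\square$

## 4 Our Algorithm

We describe a single run on a set $J$. We first state what the accounting must achieve, then give the ledger, the steps of the run, and the analysis.

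### 4.1 The Main Ideas

**Phases.** Let $t_0=0$, $\delta_i=\lfloor\varepsilon t_i\rfloor+1$ and $t_{i+1}=t_i+\delta_i$. The *clusters of phase $i$* are those present at its start. Such a cluster is *active* if it separates a requirement live at that moment. Every active cluster grows by $\delta_i$ during the phase, whatever it meets.

Let $a_i$ be the number of active clusters of phase $i$. The run performs phases $0,\dots,p-1$, where $p$ is the first index with $a_p=0$. Its total growth is
$$B=\sum_i\delta_ia_i .$$

**Rings.** An active cluster $C$ is *lone* if it merges with no other active cluster during the phase. A lone cluster absorbs only sets that are balanced for every live requirement, so it separates the same live requirements throughout its growth. We record this growth as a *ring* $\rho$, which has a weight $y_\rho=\delta_i$ and a list $L_\rho$ of these requirements. The growth of other active clusters is not recorded.

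A ring is *open* while its list contains a live requirement, and *closed* afterwards. It is *persistent* if it is still open at the end of the phase that created it. For $R\subseteq J$, let $Y(R)$ be the total weight of all rings of the run with $L_\rho\subseteq R$.

The last step of each phase passes the new rings to the ledger, which may then abandon requirements. It must guarantee the following at the end of the run.

**Property 1.** $Y(Q)\ge(1-3\varepsilon)\pi(Q)$.

**Property 2.** For every $R\subseteq J$, the persistent rings with $L_\rho\subseteq R$ have total weight at most $(1+3\varepsilon)\pi(R)+3\varepsilon\pi(Q)+\varepsilon B$.

The first says that requirements are not abandoned too early, and the second that they are not abandoned too late.

**Definition.** Let $D_i$ be the set abandoned in phase $i$, and let $D_p=J\setminus Q$. For a persistent ring $\rho$, let $i(\rho)$ be the last phase at whose end $\rho$ is open. The members of $L_\rho$ that are live at that moment all lie in $D_{i(\rho)+1}$.

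### 4.2 Data Structures Required

Let $h=\lceil\log_{1+\varepsilon}(sU)\rceil=O(\lambda/\varepsilon)$. In the ledger, every requirement $j$ has a *level* $\ell_j$, initially 0, and two piles, *old* and *new*, initially empty. The piles contain *chips*, which are pieces of ring weight. The weight of a ring that is in no chip is *unplaced*.

While some open ring $\rho$ has unplaced weight at least $\varepsilon y_\rho$, the ledger performs a Bid for it.

**Bid.** Choose a live $j\in L_\rho$ of least level. Form a chip of weight $\varepsilon\min(y_\rho,\pi_j)$ from the unplaced weight of $\rho$, and put it on the new pile of $j$.

- If the new pile weighs less than $\pi_j$, return old chips to their rings, one at a time, while $j$ holds more than $(1+\varepsilon)\pi_j$ in total.
- Otherwise, return all old chips, make the new pile the old pile, start an empty new pile, and increase $\ell_j$ by one. If now $\ell_j=h$, perform a Cut.

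**Cut.** Let $P(k)$ be the total penalty of the live requirements of level at least $k$. Choose $k\in\{0,\dots,h-1\}$ with $P(k)\le(1+\varepsilon)P(k+1)$. Such a $k$ exists because $P(h)\ge1$ and $P(0)\le sU\le(1+\varepsilon)^h$. Abandon all live requirements of level at least $k$. Their chips stay where they are for good. Those held at level exactly $k$ are called *stranded*.

**Lemma 3** *The ledger guarantees Properties 1 and 2. Its total time in a run is $O\bigl(hN+\varepsilon^{-1}h\sum_\rho|L_\rho|\bigr)$.*

**Proof.** Three invariants hold for every live $j$ after each Bid.

- (a) It holds weight at most $(1+\varepsilon)\pi_j$.
- (b) If $\ell_j\ge1$, it holds weight at least $\pi_j$.
- (c) If it holds a chip of $\rho$, then every live member of $L_\rho$ has level at least $\ell_j-1$.

Invariants (a) and (b) follow from the rule for a Bid, since each chip held by $j$ weighs at most $\varepsilon\pi_j$. For (c), the chip arrived when $j$ had level $\ell_j$ or $\ell_j-1$. That level was then the least among the live members of $L_\rho$, and levels never fall.

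Consider a Cut that abandons a set $D$, so that $\pi(D)=P(k)$. By (c), each chip held by a member of $D$ above level $k$ belongs to a ring that closes at this Cut. By (b), these chips weigh at least $P(k+1)\ge\pi(D)/(1+\varepsilon)$. A ring closes only once, and its list is then contained in $Q$. Summing over all Cuts gives Property 1.

By (a), the same Cut strands weight at most
$$(1+\varepsilon)\bigl(P(k)-P(k+1)\bigr)\le\varepsilon\pi(D).$$
Moreover, by the previous paragraph, a chip of an open ring that lies on an abandoned requirement must be stranded.

Now fix $R$. Examine each persistent ring $\rho$ with $L_\rho\subseteq R$ at the end of phase $i(\rho)$. Its weight has three parts.

1. The unplaced part is less than $\varepsilon y_\rho$. These parts sum to at most $\varepsilon B$.
2. The stranded parts sum to at most $\varepsilon\pi(Q)$.
3. The rest is held by members of $R\cap D_{i(\rho)+1}$. Over the rings with $i(\rho)=i$, this sums to at most $(1+\varepsilon)\pi(R\cap D_{i+1})$, by (a).

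The sets $D_i$ are disjoint, so Property 2 follows.

It remains to bound the time. No chip leaves the new pile of $j$ while $\ell_j$ is unchanged. Hence $\rho$ bids on $j$ at most $1/\varepsilon$ times per level: that many chips either exhaust $y_\rho$ or raise the level. Each chip is returned at most once. Rings with enough unplaced weight to bid are kept in a queue.

To find a live member of least level, each ring scans its list with a pointer and a counter, initially 0. The pointer skips members that are abandoned or whose level exceeds the counter. At the end of the list, the counter increases and the scan restarts. The counter never exceeds the level of a live member, so the ring is closed if the counter reaches $h$. All scanning for $\rho$ costs $O(h|L_\rho|)$.

Finally, we keep the live requirements in buckets by level, with the total penalty of each bucket. A Cut then takes $O(h+|D|)$ time, and it abandons at least one requirement. $\square$

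### 4.3 The Algorithm Details

The run maintains a forest $T$ whose components are the clusters. Every edge $e$ between different clusters has a positive integer *slack* $w_e$. Initially $T$ is empty and $w_e=c_e$. Phase $i$ has three steps.

**Step 1: Testing.** For every live $j$, list the clusters that separate it. There are at most $|T_j|$ of them. If no cluster is active, go to the pruning step.

**Step 2: Growing.** Contract the clusters and use the slacks as lengths. Compute a spanning forest whose roots are the active clusters, such that the length $d(X)$ of the path from a cluster $X$ to its root is at most $1+\varepsilon$ times the distance from $X$ to the nearest active cluster. Dijkstra's algorithm does this exactly; we allow the error for use in Section 5.

Call $X$ *reached* if $d(X)\le\delta_i$, and put $g(X)=\max(0,\delta_i-d(X))$. For each edge between different clusters $X$ and $X'$, reduce its slack by $g(X)+g(X')$. The edge is *tight* if the result is at most zero.

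Add to $T$ the parent edge of every reached cluster other than a root. These edges are tight. Then add further tight edges, avoiding cycles, until every tight edge lies within a component of $T$. A tight edge has a reached end, so every newly formed cluster contains an active cluster of phase $i$.

**Step 3: Accounting.** Create a ring for each lone cluster, using the lists from Step 1. Let the ledger work until no open ring can bid.

**Pruning.** Process the phases from last to first. For phase $i$, *mark* each cluster of phase $i$ that is active or is crossed by a retained edge of a later phase. The edges added in phase $i$ form a forest on the clusters of phase $i$. Retain those that lie on a path of this forest between two marked clusters. The retained edges form $F$.

**Total Time.** We have $t_1=1$ and $t_{i+1}\ge(1+\varepsilon)t_i$. Once $\delta_i\ge nU$, every cluster has $g(X)\ge U$, so all clusters merge into $V$, which is inactive. Thus $p=O(\lambda/\varepsilon)$.

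Apart from the ledger, each phase and its pruning take $O(s\log s)$ time. The lists have total length at most $pN$, so the ledger takes $O(\varepsilon^{-3}N\lambda^2)$ time by Lemma 3. A run therefore takes $O(\varepsilon^{-3}s\lambda^2)$ time. All lengths and weights involved are integer multiples of $\varepsilon$ with $O(\lambda)$ bits.

### 4.4 Analysis

We begin with the upper bound, which adapts the degree argument of [10].

**Lemma 4** *The forest $F$ satisfies $J\setminus Q$, and $c(F)\le2B$.*

**Proof.** The members of $J\setminus Q$ are live throughout, so every inactive cluster is balanced for all of them. All final clusters are inactive, so $T$ satisfies $J\setminus Q$. The pruning for phase $i$ can be done by repeatedly deleting the edge at an unmarked leaf. At that moment, it is the only remaining edge crossing an inactive cluster. By Lemma 1, $J\setminus Q$ stays satisfied.

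Next we show that no inactive cluster $X$ of phase $i$ is crossed by exactly one edge of $F$. We use backward induction on $i$; no edge of $T$ crosses a final cluster. If $X$ does not merge in phase $i$, it is inactive at the next index as well, and the induction applies. Otherwise, the edges of phase $i$ connect it to an active cluster. If $X$ is marked, then $F$ crosses it with both a later edge and an edge of phase $i$. If $X$ is unmarked, then $F$ crosses it with no later edge, and with either zero or at least two edges of phase $i$.

For an active cluster $C$ of phase $i$ and $\tau\in[0,\delta_i)$, let the *moat* $M(C,\tau)$ be the union of the clusters $X$ that have root $C$ and $d(X)\le\tau$. A cluster $X$ lies in a moat for a duration $g(X)$.

We claim that each $e\in T$ crosses moats for a total duration of at least $c_e$. In the phases before $e$ is added, its ends never share a moat, so the duration equals the reduction of its slack. Now consider the phase that adds $e$, and let $w_e$ be its slack at the start. If $e$ is the parent edge of a reached cluster, the duration is exactly $w_e$. Otherwise its ends again never share a moat, since $e$ creates no cycle. The duration is then $g(X)+g(X')\ge w_e$. This proves the claim.

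Fix $i$ and $\tau$. The $a_i$ moats and the remaining clusters, which are inactive, partition $V$ into sets connected in $T$. Contracting these sets and discarding loops turns $F$ into a forest in which only moats can have degree one. The degrees of the moats therefore sum to at most $2a_i$. Integrating over $\tau$ and summing over $i$ gives $c(F)\le2B$. $\square$

For the lower bound we use true distances. Let $\rho$ be the ring of a lone cluster $C$ of phase $i$. Let $\mathrm{dist}(X)$ be the distance from $C$ to $X$ in the contracted graph at the start of that phase. For $\tau\in[0,y_\rho)$, define the *ball* $Z(\rho,\tau)$ as the union of the clusters $X$ with $(1+\varepsilon)\,\mathrm{dist}(X)\le\tau$. The *measure* of a collection of balls is the total length of the corresponding sets of values $\tau$, summed over rings.

**Lemma 5** *Among the requirements live at the start of its phase, a ball of $\rho$ separates exactly those in $L_\rho$. The balls crossed by an edge $e$ have measure at most $(1+\varepsilon)c_e$.*

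**Proof.** By the choice of $d$, every cluster obeys
$$g(X)\ge\delta_i-(1+\varepsilon)\,\mathrm{dist}(X). \tag{2}$$
Let $e$ lead from $X$ to $X'$ on a shortest path from $C$, with $X'$ in a ball of $\rho$. Then (2) gives $g(X)\ge(1+\varepsilon)w_e$, so $e$ becomes tight. Hence every ball of $\rho$ lies in the cluster that contains $C$ at the end of the phase. As $C$ is lone, the ball is the union of $C$ and some inactive clusters. The first assertion follows.

In particular, a cluster $X$ lies in balls of at most one ring of the phase. By (2), these balls have measure at most $g(X)$.

Now let $e$ be any edge joining different clusters $X$ and $X'$ of phase $i$. If they remain apart, the balls of this phase crossed by $e$ have measure at most $g(X)+g(X')$, which is the reduction of its slack. If they merge, at most one ring is involved, and the measure is at most $(1+\varepsilon)|\mathrm{dist}(X)-\mathrm{dist}(X')|\le(1+\varepsilon)w_e$. After that, $e$ crosses no ball. Summing over phases proves the second assertion. $\square$

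The next lemma bounds the growth that Property 2 does not control.

**Lemma 6** *The persistent rings have total weight at least $B-2\varepsilon B-2n$.*

**Proof.** Let $b_i$ be the number of persistent rings created in phase $i$. An active cluster of phase $i+1$ contains at least one active cluster of phase $i$. If it contains exactly one, that cluster is lone and its ring is persistent. Otherwise it contains at least two, and none of them is lone. Thus $a_{i+1}\le b_i+(a_i-b_i)/2$, that is,
$$0\le a_i-b_i\le2(a_i-a_{i+1}).$$
Summation by parts gives $B=\sum_it_{i+1}(a_i-a_{i+1})$. Consequently,
$$\sum_i\delta_i(a_i-b_i)\le2\sum_i(\varepsilon t_i+1)(a_i-a_{i+1})\le2\varepsilon B+2n.\qquad\square$$

**Lemma 7** *Every run obeys (1) with $\alpha=66\varepsilon\,\mathrm{OPT}$.*

**Proof.** Put $\eta=3\varepsilon(B+\pi(Q))+2n$ and $\Gamma=\mathrm{OPT}(J)-\mathrm{OPT}(J\setminus Q)$. All rings together weigh at most $B$. Hence Lemma 6 and Properties 1 and 2 give
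$$B+\pi(Q)\le Y(J)+Y(Q)+\eta, \tag{3}$$
$$Y(R)\le(1+3\varepsilon)\pi(R)+\eta\qquad\text{for all }R\subseteq J. \tag{4}$$

Let $F^*$ be an optimal forest for $J$, and let $Q^*\subseteq J$ be the requirements it does not satisfy. Let $x_0,x_1,x_2$ be the measures of the balls crossed by no edge, exactly one edge, and at least two edges of $F^*$. Define $x'_0,x'_1,x'_2$ in the same way using only the rings with $L_\rho\subseteq Q$. Since $x'_2\le x_2$,
$$Y(J)+Y(Q)\le(x_0+x_1+2x_2)+(x'_0+x'_1). \tag{5}$$

A ball that $F^*$ does not cross is a union of components of $F^*$. By Lemma 5, the list of its ring is contained in $Q^*$. Thus $x_0\le Y(Q^*)$ and $x'_0\le Y(Q\cap Q^*)$. Lemma 5 also gives $x_1+2x_2\le(1+\varepsilon)c(F^*)$. With (4), we obtain
$$x_0+x_1+2x_2\le(1+3\varepsilon)\mathrm{OPT}(J)+\eta. \tag{6}$$

Let $E'$ consist of the edges of $F^*$ that cross a ball counted in $x'_1$. By Lemma 5, $x'_1\le(1+\varepsilon)c(E')$, and each of these balls is balanced for every member of $J\setminus Q$. By Lemma 1, $F^*\setminus E'$ satisfies $J\setminus(Q\cup Q^*)$. Using this forest as a solution for $J\setminus Q$ shows that $\Gamma\ge c(E')+\pi(Q\cap Q^*)$. With (4) again,
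$$x'_0+x'_1\le(1+3\varepsilon)\Gamma+\eta. \tag{7}$$

Write $K=\mathrm{OPT}(J)+\Gamma$. Inequalities (3) and (5)–(7) give $B+\pi(Q)\le(1+3\varepsilon)K+3\eta$, which is
$$(1-9\varepsilon)(B+\pi(Q))\le(1+3\varepsilon)K+6n .$$
We have $K\le2\,\mathrm{OPT}$, $n\le\varepsilon\,\mathrm{OPT}$ and $\varepsilon\le1/100$. Therefore
$$B+\pi(Q)\le K+\frac{12\varepsilon K+6n}{1-9\varepsilon}\le K+33\varepsilon\,\mathrm{OPT}.$$
Doubling this and applying Lemma 4 gives (1). $\square$

**Theorem 8** *For every $\varepsilon\in(0,1]$, a deterministic algorithm running in $O(\varepsilon^{-4}s\log^2(s/\varepsilon))$ time finds a Prize-Collecting Steiner Forest of cost at most $2+\varepsilon$ times the optimum. The same holds for penalties on any proper requirements that meet the testing assumption.*

**Proof.** Normalize, perform the $1/\varepsilon$ runs of Section 3.1, and output the forest of least cost. By Lemmas 2 and 7, it is within a factor $2+68\varepsilon<3$ for the normalized instance. For the original instance, the factor is at most $(2+68\varepsilon)(1+\varepsilon)\le2+71\varepsilon$. Each run takes $O(\varepsilon^{-3}s\lambda^2)$ time. Dividing $\varepsilon$ by a constant completes the proof. $\square$

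## Appendix

## 5 A Parallel Algorithm

Bids are sequential, so we replace the ledger by a procedure based on [2] that starts afresh in every phase.

Let $W$ be the total weight of the open rings, including the new ones. Since $W\le nt_p$, it is polynomial in $s/\varepsilon$. In this section, let $h=O(\lambda/\varepsilon)$ be the least integer with $(1+\varepsilon)^h\ge\max(sU,\,sW/\varepsilon)$.

Give every live requirement level 0. Each open ring divides its weight among the live members $j$ of its list in proportion to $(1+\varepsilon)^{-\ell_j}$. The *load* of $j$ is the total it receives. Repeat the following $h^2$ times.

1. Estimate every load from below, to within a factor $1+\varepsilon$.
2. Simultaneously raise by one the level of each $j$ whose estimate exceeds $\pi_j$.

The estimates involve only sums, products and quotients of positive numbers. Floating point numbers of $O(\lambda)$ bits therefore suffice.

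Define $P$ as in Section 4.2. If $P(h^2)=0$, abandon nothing. Otherwise choose $k\in\{0,h,\dots,h^2-h\}$ with $P(k)\le(1+\varepsilon)P(k+h)$; such a $k$ exists as before. Abandon the set $D$ of live requirements of level at least $k$.

**Lemma 9** *This procedure guarantees Properties 1 and 2.*

**Proof.** In one iteration, the load of $j$ is multiplied by a factor in $[1/(1+\varepsilon),1]$ if $j$ is raised, and by a factor in $[1,1+\varepsilon]$ otherwise. Considering the last iteration of each kind gives two bounds on the final load.

- If $\ell_j>0$, it is at least $\pi_j/(1+\varepsilon)$.
- If $\ell_j<h^2$, it is at most $(1+\varepsilon)^2\pi_j$.

Suppose that $D$ is nonempty. A ring that stays open has a live member below level $k$. All such rings together therefore send at most $sW(1+\varepsilon)^{-h}\le\varepsilon\le\varepsilon\pi(D)$ to levels $k+h$ and above. Hence the rings that close weigh at least
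$$\frac{P(k+h)}{1+\varepsilon}-\varepsilon\pi(D)\ge(1-3\varepsilon)\pi(D).$$
Summing over phases gives Property 1.

The rings that stay open send to $D$ a total of at most
$$(1+\varepsilon)^2\bigl(P(k)-P(k+h)\bigr)+\varepsilon\pi(D)\le3\varepsilon\pi(D).$$
They send nothing to $D$ when it is empty. In either case, every requirement that stays live has level below $h^2$, and so has load at most $(1+3\varepsilon)\pi_j$.

It follows that the persistent rings with $L_\rho\subseteq R$ and $i(\rho)=i$ weigh at most $(1+3\varepsilon)\pi(R\cap D_{i+1})+3\varepsilon\pi(D_i)$. Summing over $i$ gives Property 2. $\square$

**Theorem 10** *Suppose that the test for each requirement $j$ takes $N_j\,\mathrm{polylog}(s)$ work and $\mathrm{polylog}(s)$ depth, as it does for the examples of Section 2. Then a deterministic PRAM algorithm achieves the factor $2+\varepsilon$ with $s\cdot\mathrm{poly}(\varepsilon^{-1}\log s)$ work and $\mathrm{poly}(\varepsilon^{-1}\log s)$ depth.*

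**Proof.** The approximation analysis uses the ledger only through Properties 1 and 2, so the factor is unchanged. We may assume $\varepsilon\ge1/s$, since otherwise Theorem 8 already meets the bounds.

For Step 2 we use the following result of Rozhoň, Grunau, Haeupler, Zuzic and Li [17]. In an undirected graph of size $s$ with polynomially bounded positive integer lengths, a tree preserving all distances from a given source to within $1+\varepsilon$ can be computed deterministically within the stated work and depth. We apply it with the active clusters identified into one source.

Each iteration of the new accounting step consists of sums over lists of total length at most $pN$. Apart from the tests, everything else, including normalization and pruning, reduces to sorting, spanning forests, and path and subtree sums in rooted trees. These take nearly linear work and polylogarithmic depth [18]. There are $\mathrm{poly}(\varepsilon^{-1}\log s)$ runs, phases and iterations in all. $\square$

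## 6 Submodular Penalties

Suppose that leaving a set $R$ of requirements unsatisfied costs $\pi(R)$, where $\pi$ is finite, monotone and submodular, $\pi(\emptyset)=0$, and $\pi$ is given by an oracle. Write $\pi(R\mid A)=\pi(R\cup A)-\pi(A)$.

**Theorem 11** *Under the testing assumption, the factor $2+\varepsilon$ can be achieved with $O(\varepsilon^{-2}\log(s/\varepsilon))$ exact submodular minimizations over sets of requirements. Outside these, the time and the number of oracle calls are $s\cdot\mathrm{poly}(\varepsilon^{-1}\log s)$.*

**Proof.** In the normalization, define $\Delta$ using the values $\pi(\{j\})$. Monotonicity and subadditivity give $\Delta\le\mathrm{OPT}\le s\Delta$. Scale as before, but round and cap only the lengths.

In run $r$, use the penalty function $\pi(\,\cdot\mid J_0\setminus J_r)$, and define $\mathrm{OPT}(J_r)$ with respect to it. This function is monotone, submodular and at most $\pi$. The proof of Lemma 2 is unchanged. For the rest of the proof, $\pi$ denotes the function of the current run.

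Replace the ledger as follows. In phase $i$, let $A_i=D_0\cup\dots\cup D_{i-1}$. For a set $D$ of live requirements, let $Y_i(D)$ be the weight of the open rings whose live members all lie in $D$. This function is supermodular. Abandon a set $D_i$ that minimizes $\pi(D\mid A_i)-Y_i(D)$.

Comparison with the empty set gives $Y_i(D_i)\ge\pi(D_i\mid A_i)$. These inequalities sum to $Y(Q)\ge\pi(Q)$, which implies Property 1.

Fix $R$ and put $R_i=R\cap D_{i+1}$. Comparison with $D_i\cup R_i$ gives
$$Y_i(D_i\cup R_i)-Y_i(D_i)\le\pi(R_i\mid A_{i+1}).$$
The left side counts every persistent ring with $L_\rho\subseteq R$ and $i(\rho)=i$. By submodularity and monotonicity, the right sides sum to at most $\pi(R)$. This gives Property 2.

The only other use of additivity is the lower bound on $\Gamma$ in Lemma 7. In the next run, the penalty of $F^*\setminus E'$ is at most
$$\pi(Q^*\mid Q)\le\pi(Q^*)-\pi(Q\cap Q^*),$$
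by submodularity. So $\Gamma\ge c(E')+\pi(Q\cap Q^*)$ still holds, and the proof of Theorem 8 gives the factor. There is one minimization in each phase of each run. $\square$
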